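# How many half spaces are needed to solve a linear equation in a uniformly convex Banach space?

Claude

*Autonomous unpublished manuscript*

**Abstract**

The Bregman projection algorithm of Butnariu, Iusem and Resmerita sees a consistent linear equation with Bochner integrable kernel only through half spaces built from the sign of the residual. Even in a Hilbert space, $N$ of its steps may leave an $L^1$ residual of order $N^{-1/2}$. We show that, given a bound on the norm of a solution, a randomized method which uses the coefficients of $N$ such half spaces attains expected residual $O(N^{-3/2+\varepsilon})$, for any $\varepsilon>0$, in Hilbert spaces and in $L^p$ with $1<p<2$. In the worst case, the exponent $3/2$ cannot be exceeded in any infinite dimensional space. In smooth spaces with modulus of convexity of power type $q$ we obtain $O(N^{-1/2-1/q+\varepsilon})$. Only half spaces are counted, not arithmetic operations.

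**Keywords:** Uniformly convex Banach space, Bregman projection, Linear operator equation, Oracle complexity.

## 1 Introduction

Let $X$ be a real Banach space and $(\Omega,\mathcal A,\mu)$ a complete probability space. Given a Bochner integrable $K:\Omega\to X^*$ and $h\in L^1(\mu)$, consider the equation

$$\langle K(\omega),x\rangle=h(\omega),\quad \mu\text{-a.e.}\tag{1}$$

We call it *admissible* if $\int\|K\|\,d\mu\le1$ and it has a solution $x^*$ with $\|x^*\|\le1$. Every consistent equation becomes admissible after scaling. Denote the residual by $\rho(x)=\langle K(\cdot),x\rangle-h$, and put $R(x)=\|\rho(x)\|_1$ and

$$A(x)=\int K\operatorname{sign}\rho(x)\,d\mu,\qquad C(x)=\int h\operatorname{sign}\rho(x)\,d\mu .$$

Butnariu, Iusem and Resmerita [5, Section 4] treat (1), for $X$ uniformly convex and smooth, by projecting each iterate $x$ onto the half space

$$H(x)=\{z\in X:\langle A(x),z\rangle\le C(x)\}.$$

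The projection minimizes the Bregman distance $D_f(z,x)=f(z)-f(x)-\langle f'(x),z-x\rangle$, where $f=\|\cdot\|^r$ and $r>1$. Their analysis rests on the fact that

$$\nu(t):=\inf\{D_f(z,x):\|x\|\le1,\ \|z-x\|=t\}$$

is positive for $t>0$ (see [5, (16)]). If the modulus of convexity has *power type* $q$, i.e., $\delta_X(t)\ge ct^q$ with $c>0$, and if $r=q$, then $D_f(z,x)\ge c'\|z-x\|^q$ by [5, (10)]. The usual telescoping argument then gives $R=O(N^{-1/q})$ at the best of the first $N$ iterates.

We ask whether this speed is a limitation of the algorithm or of the half spaces themselves. A *query* at $x\in X$ returns the pair $(A(x),C(x))$. A *method* knows $X$, chooses its queries successively, possibly at random, and has no other access to the equation. How small can it make $R$ with $N$ queries?

Since $A(x)\in\partial R(x)$ and $R(x)=\langle A(x),x\rangle-C(x)$, a query is a call to a first order oracle for the nonsmooth function $R$. In a Hilbert space, with $r=2$, the algorithm of [5] is Polyak's subgradient method [18], whose rate $N^{-1/2}$ is optimal for general Lipschitz convex functions [16]. Better rates were recently found when the feasible set is small relative to the norm in which the regularity of the function is measured [4], [14]. Projections onto intersections of several hyperplanes were studied in [19]. For our problem, keeping all the hyperplanes gives the rate $N^{-1}$ in a Hilbert space (see Remark (i) in Section 4). Nesterov's smoothing [17] also gives $N^{-1}$, but it integrates $K$ against functions other than signs of residuals. Products of a matrix and its transpose with arbitrary vectors are likewise used in [13], where the rate $N^{-3/2}$, up to logarithms, is obtained for two classes of matrix games. Randomized smoothing [10] needs only subgradients, but its guarantee remains $N^{-1/2}$ in their total number.

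We prove that the signs suffice for the exponent $3/2$. For every $\varepsilon>0$, if $X$ is a Hilbert space or $L^p$ with $1<p<2$, a randomized method reaches expected residual $O(N^{-3/2+\varepsilon})$ on all admissible equations. This covers the space $L^{3/2}$ of the numerical example in [5]. In infinite dimension, no method can guarantee better than a constant multiple of $N^{-3/2}$. In smooth spaces of power type $q$ we improve the exponent $1/q$ to $1/q+1/2-\varepsilon$. Section 2 reduces the problem to a geometric game in $X$, Section 3 gives strategies for that game, and Section 4 contains the rates and the lower bound.

## 2 Averaging the residuals

In this section $X$ is arbitrary. Consider the following game, in which a point $x^*$ with $\|x^*\|\le1$ is hidden from the player. In each round the player is shown a set $V\ni x^*$ which is the intersection of finitely many closed hyperplanes (possibly none). The player proposes $x\in V$, and is told a functional $a\in X^*$ and the number $\eta=\langle a,x-x^*\rangle$, which is nonnegative. All the sets shown later lie in

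$$V'=\{z\in V:\langle a,x-z\rangle=\eta\}.$$

The player then either rejects $x$, or accepts it and names a vector $e\in X$ with $\langle a,e\rangle\ge\eta$. The game ends at the $n$-th acceptance. A deterministic strategy is called an $(n,T,\beta)$-*rule* if the game always ends within $T$ rounds and the vectors named always satisfy

$$\sum_{k=1}^n\langle\xi,e_k\rangle^2\le\beta^2\|\xi\|^2\quad\text{for all }\xi\in X^*.\tag{2}$$

We shall force the residuals of the accepted points to cancel like martingale differences. The models for this are the orthogonal residuals of Craig's method [7] and the pathwise martingale inequalities of [2]. Reading magnitudes from signs by means of random shifts is familiar in one-bit sensing (see, e.g., [9]). Here the shifts must be generated by the unknown equation itself.

**Theorem 1.** *Let $b\ge16$ and $\ell\ge1$ be integers, let $n=b^\ell$, and suppose that $X$ has an $(n,T,\beta)$-rule. Then there is a randomized method which, on every admissible equation, makes at most $2(T+2n)\lceil b\log n\rceil$ queries and returns a point $\hat x$ with*

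$$\mathbb E\,R(\hat x)\le(c_0\log n)^{\ell+1}\,\frac{\beta}{n},$$

*where $c_0$ is an absolute constant.*

**Proof.** In this proof $\lesssim$ hides absolute constants only. For $v,g\in\mathbb R$, define Huber's function

$$\Phi(v,g)=\max_{|w|\le1}\Big(wv-\frac{|g|w^2}{2}\Big).\tag{3}$$

The maximum is attained at $\chi(v,g)=\operatorname{sign}(v)\min\{1,|v|/|g|\}$, where $\chi(v,0)=\operatorname{sign}v$. We have

$$\frac{|g|\chi(v,g)^2}{2}\le\Phi(v,g)\le\chi(v,g)v\le|v|,\qquad 2|g|\,\Phi(v,g)\le v^2.\tag{4}$$

Taking $w=v_i/(\sum_jv_j^2)^{1/2}$ in (3) shows that, for finite sequences,

$$\Big(\sum_iv_i^2\Big)^{1/2}\le\sum_i\Phi(v_i,g_i)+\frac12\max_i|g_i|.\tag{5}$$

**Claim 1:** *For all $S,v,g\in\mathbb R$,*

$$\tfrac12\big[\Phi(S+v,g+v)+\Phi(S+v,g-v)\big]\le\Phi(S,g)+\chi(S,g)v+4\Phi(v,g).$$

For $g\neq0$, the derivative $\chi(\cdot,g)$ of $\Phi(\cdot,g)$ is bounded by $1$ and is $1/|g|$-Lipschitz. Hence

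$$\Phi(S+v,g)-\Phi(S,g)-\chi(S,g)v\le\int_0^{|v|}\min\{2,t/|g|\}\,dt\le2\Phi(v,g),$$

and the resulting inequality is also true for $g=0$. It remains to show that replacing $g$ by $g\pm v$ increases $\Phi(S+v,g)$ by at most $2\Phi(v,g)$ on average.

If $|v|\ge|g|/2$, this holds because $\Phi$ is $\frac12$-Lipschitz in its second variable and $\Phi(v,g)\ge|v|/4$. Suppose that $|v|<|g|/2$. The derivative of $t\mapsto\Phi(S+v,t)$ on $[|g|/2,\infty)$ is $-\chi(S+v,t)^2/2$, which is $2/|g|$-Lipschitz there. Thus the average increase is at most $v^2/|g|=2\Phi(v,g)$. This proves the claim.

The next claim is a discrete local time estimate, in the spirit of Tanaka's formula.

**Claim 2:** *Let $(\mathcal F_j)_{j=0}^m$ be a filtration of a finite probability space. Let $v_j$ be $\mathcal F_{j-1}$-measurable, and let $\gamma_j$ be an $\mathcal F_j$-measurable fair sign independent of $\mathcal F_{j-1}$. Put $G_j=\sum_{i\le j}\gamma_iv_i$. Then*

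$$\mathbb E\Big[\max_j|G_j|+\sum_{j=1}^m\Phi(v_j,G_{j-1})\Big]\lesssim\log(2m)\;\mathbb E\Big(\sum_{j=1}^mv_j^2\Big)^{1/2}.$$

Davis' inequality [8] states that $\mathbb E\max_j|G_j|\lesssim\mathbb E(\sum_jv_j^2)^{1/2}$. To estimate the sum, we use, for $a>0$, the function

$$\varphi_a(t)=(|t|+a)\log(1+|t|/a)-|t|.$$

It satisfies $\varphi_a''(t)=1/(|t|+a)$, $\varphi_a(t)\le|t|\log(1+|t|/a)$ and $\partial_a\varphi_a(t)\ge-|t|/a$. Fix $M_0>0$ and put

$$M_j=\max\{M_{j-1},|G_{j-1}|,|v_j|\},\qquad a_j=\frac{M_j}{m},\qquad q_j=\frac{v_j^2}{2(|G_{j-1}|+|v_j|+a_j)}.$$

Then $M_j$ is $\mathcal F_{j-1}$-measurable and $|G_j|\le2M_j$. Therefore

$$\begin{aligned}\mathbb E[\varphi_{a_j}(G_j)\mid\mathcal F_{j-1}]&\ge\varphi_{a_j}(G_{j-1})+q_j\\&\ge\varphi_{a_{j-1}}(G_{j-1})-|G_{j-1}|\log(M_j/M_{j-1})+q_j\\&\ge\varphi_{a_{j-1}}(G_{j-1})-2(M_j-M_{j-1})+q_j.\end{aligned}$$

Summation gives $\mathbb E\sum_jq_j\le2(1+\log(1+2m))\,\mathbb EM_m$. By (4), $\Phi(v_j,G_{j-1})$ is at most $a_j$ when $|v_j|\le a_j$, and at most $5q_j$ otherwise. Since $\sum_ja_j\le M_m\le M_0+2\max_j|G_j|$, the claim follows on letting $M_0\to0$.

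We now approximate $\chi$ by signs. Put $P=\lceil b\log n\rceil$, $s_0=0$ and $s_i=\exp(-(P+1-i)/b)$ for $1\le i\le P+1$. Define

$$u(v,g)=\sum_{i=1}^P\frac{s_i-s_{i-1}}2\big[\operatorname{sign}(v+s_ig)+\operatorname{sign}(v-s_ig)\big].$$

If $s_j<|\chi(v,g)|\le s_{j+1}$, then $s_j\le u(v,g)\operatorname{sign}v\le|\chi(v,g)|$. Also $s_1\le1/n$, and $s_j\ge(1-1/b)s_{j+1}$ for $j\ge1$. It follows that

$$uv\ge0,\qquad|u|\le|\chi|,\qquad|\chi-u|\le\frac{|\chi|}{b}+\frac1n.\tag{6}$$

Call a function *known* if it is given in the form $\langle K(\cdot),y\rangle-th$, where the method has computed $y\in X$ and the integer $t$. Let $S$ and $G$ be known, with a positive integer in the case of $S$. Since $s_1,\dots,s_P$ are irrational, each function $S\pm s_iG$ equals $t\rho(z)$ for a computable real $t\ne0$ and a computable $z\in X$. Thus $2P$ queries determine $\int u(S,G)K\,d\mu$ and $\int u(S,G)h\,d\mu$. To *test* the pair $(S,G)$ means to make these queries and to intersect the current set $V$ with

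$$\Big\{z\in X:\int u(S,G)\rho(z)\,d\mu=0\Big\}.$$

This set contains $x^*$.

The method starts from $V=X$ and $F_0=0$, and does the following for $k=1,\dots,n$.

(a) Let the rule propose $x\in V$. Test $(\rho(x),F_{k-1})$ and, with $u=u(\rho(x),F_{k-1})$, tell the rule $a=\int uK\,d\mu$ and $\eta=\int u\rho(x)\,d\mu$. Repeat until the rule accepts a point $x_k$ and names $e_k$.

(b) Put $\Delta_k=\langle K(\cdot),e_k\rangle$, draw a new fair sign $\gamma_k$, and put $F_k=F_{k-1}+\gamma_k\Delta_k$.

(c) For each $l=0,\dots,\ell-1$ such that $j=k/b^l$ is an integer, draw a new fair sign $\gamma_j^l$ and test $(S_j^l,G_j^l)$.

In step (c),

$$v_j^l=\sum_{(j-1)b^l<i\le jb^l}\rho(x_i),\qquad G_j^l=\sum_{i\le j}\gamma_i^lv_i^l.$$

The indices $j$ are divided into consecutive groups of $b$, and $S_j^l$ is the sum of the $v_i^l$ over the indices $i\le j$ in the group of $j$. In particular, $S_{ib}^l=v_i^{l+1}$.

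The output is $\hat x=\frac1n\sum_kx_k$. There are at most $T+2n$ tests, which gives the stated number of queries. The signs are drawn in a fixed order, each after the function it multiplies is determined. Hence Claim 2 applies, at each $\omega$, to $(F_k)_k$ and to every $(G_j^l)_j$. Put

$$\sigma_l=\mathbb E\int\Big(\sum_j(v_j^l)^2\Big)^{1/2}d\mu,\qquad0\le l\le\ell.$$

Since $\sigma_\ell=n\,\mathbb ER(\hat x)$, it is enough to prove that

$$\sigma_0\lesssim\beta\log n,\qquad\sigma_{l+1}\lesssim\sigma_l\log n.\tag{7}$$

For the first inequality, let $\rho_k=\rho(x_k)$ and $u=u(\rho_k,F_{k-1})$. By (6), $|F_{k-1}|u^2\le u\rho_k$. The choice of $e_k$ and (3) then yield

$$\int u\rho_k\le\int u\Delta_k\le\int\Phi(\Delta_k,F_{k-1})+\frac12\int u\rho_k.$$

By (4) and (6), $\Phi(\rho_k,F_{k-1})\le2u\rho_k+2|\rho_k|/n$. Thus (5) and the Cauchy–Schwarz inequality give

$$\sigma_0\le\mathbb E\int\Big(4\sum_k\Phi(\Delta_k,F_{k-1})+\frac12\max_k|F_k|\Big)+\frac{2\sigma_0}{\sqrt n}.$$

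The last term is at most $\sigma_0/2$. By (2), $(\sum_k\Delta_k(\omega)^2)^{1/2}\le\beta\|K(\omega)\|$, so Claim 2 gives the first inequality in (7).

For the second, fix $l<\ell$ and omit it from the notation. Suppose that $j-1$ and $j$ lie in the same group, and evaluate $u$ and $\chi$ at $(S_{j-1},G_{j-1})$. This pair was tested before any of the points entering $v_j$ was proposed, so $\int uv_j=0$. By (6), (3) and (4),

$$(\chi-u)v_j\le\frac{|\chi||v_j|}{b}+\frac{|v_j|}n\le\Phi(v_j,G_{j-1})+\frac{\Phi(S_{j-1},G_{j-1})}{b^2}+\frac{|v_j|}n.$$

Let $\Theta_j=\mathbb E\int\Phi(S_j,G_j)$. Averaging over $\gamma_j$ with Claim 1, we get

$$\Theta_j\le(1+b^{-2})\Theta_{j-1}+\mathbb E\int\Big(5\Phi(v_j,G_{j-1})+\frac{|v_j|}n\Big).$$

For the first index of a group the same holds with $0$ in place of $\Theta_{j-1}$, by Claim 1 with $S=0$. Since $(1+b^{-2})^b\le2$,

$$\sum_i\Theta_{ib}\le10\,\mathbb E\int\sum_j\Phi(v_j,G_{j-1})+2\sigma_l.$$

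Finally, (5) gives $\sigma_{l+1}\le\sum_i\Theta_{ib}+\frac12\mathbb E\int\max_j|G_j|$. Claim 2 now yields the second inequality in (7), and the theorem follows. ∎

## 3 Selecting the points by Bregman projections

We now construct rules. For $X$ uniformly convex and smooth, with $f$ and $\nu$ as in Section 1, put

$$\tau(n)=\sup\{t\ge0:\nu(t)\le1/n\}.$$

Convexity of $D_f(\cdot,x)$ gives $\nu(ct)\ge c\nu(t)$ for $c\ge1$. Consequently $\tau(n)\to0$ and

$$\tau(n)\le\frac Nn\,\tau(N)\quad\text{for }n\le N.\tag{8}$$

The main point of the next theorem is part (iv), where orthogonality is unavailable. We replace it by a family of weighted inner products on nested time intervals. A multiscale treatment of changing local norms also occurs in [13], with a different oracle. Claim 3 adapts the pathwise form of Doob's inequality [1]; the use of such inequalities to choose points online comes from work like [12]. The determinant count in Claim 5 is borrowed from online ridge regression (see [6, Chapter 11]).

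**Theorem 2.** *(i) Every Banach space has an $(n,n,2\sqrt n)$-rule.*

*(ii) Every uniformly convex and smooth space has an $(n,2n,\sqrt n\,\tau(n))$-rule.*

*(iii) Every Hilbert space has an $(n,2n,n^{-1/2})$-rule.*

*(iv) Let $1<p<2$ and let $\ell\ge2$ be an integer. There is $c=c(p,\ell)$ such that, for $n\ge c$, every space $L^p$ has an $(n,\,cn\log n,\,cn^{-1/2+2/\ell})$-rule.*

**Proof.** (i) Propose any $x\in V$ with $\|x\|\le1$. Choose $y\in V'$ with $\|y\|\le1$ and accept with $e=x-y$.

(ii) Propose the point $x$ of least norm in $V$, and let $y$ be the point of least norm in $V'$. For $z\in V$ we have $D_f(z,x)=f(z)-f(x)$, so $y$ is the Bregman projection of $x$ onto $V'$. Accept, with $e=x-y$, if $D_f(y,x)\le1/n$. Then $\|e\|\le\tau(n)$. The values of $f$ at the successive points are nondecreasing and lie in $[0,1]$, so there are at most $n$ rejections.

(iii) Use the same rule with $r=2$. The vector $x-y$ is orthogonal to $V'-V'$, which contains all the vectors named later. Thus the $e_k$ are orthogonal, $\|e_k\|^2\le1/n$, and (2) follows from Bessel's inequality.

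(iv) From here to the end of the proof, integrals refer to the measure defining $L^p$. The symbol $\lesssim$ and the word "large" allow dependence on $p$ and $\ell$ only. Put $s=p/(p-1)$, $\sigma=s/2>1$ and $\sigma'=\sigma/(\sigma-1)$. We first choose the proposals.

**Claim 3:** *Let $V_1\supset V_2\supset\cdots$ be closed affine subspaces containing $x^*$, where $\|x^*\|_p\le1$. One can choose $x_k\in V_k$, depending only on $V_1,\dots,V_k$, so that for every $m$*

$$\Big\|\Big(\sum_{k<m}|x_{k+1}-x_k|^2\Big)^{1/2}\Big\|_p\lesssim1.$$

Put $\alpha=(1+p)/2$. For $M\ge0$ and $t\in\mathbb R$, write $\tilde M=\max\{M,|t|\}$ and

$$\psi_M(t)=\frac1\alpha|t|^\alpha\tilde M^{p-\alpha}-\Big(\frac1\alpha-\frac1p\Big)\tilde M^p.$$

The derivative $\psi_M'(t)=|t|^{\alpha-1}\tilde M^{p-\alpha}\operatorname{sign}t$ is locally absolutely continuous, and $\psi_M''(t)\ge(\alpha-1)\tilde M^{p-2}$ a.e. Also, $\psi_M(t)\ge|t|^p/p-M^p/\alpha$.

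Start from $x_0=0$ and $V_0=L^p$. Given $x_0,\dots,x_k$, put $M_k=\max_{j\le k}|x_j|$ and $\Psi_k(x)=\int\psi_{M_k}(x)$. This functional is strictly convex, continuous, Gâteaux differentiable and coercive. Let $x_{k+1}$ minimize it on $V_{k+1}$.

The functionals $\Psi_{k-1}$ and $\Psi_k$ have the same value and derivative at $x_k$. Hence $x_k$ also minimizes $\Psi_k$ on $V_k$, and this is true for $k=0$ as well. It follows that

$$\Psi_{k+1}(x_{k+1})=\Psi_k(x_{k+1})\ge\Psi_k(x_k)+\frac{\alpha-1}2\int|x_{k+1}-x_k|^2M_{k+1}^{p-2},$$

where the integrand is zero on $\{M_{k+1}=0\}$. Let $S$ be the square function in the claim and let $M=\max\{M_m,|x^*|\}$. Summation and Hölder's inequality give

$$0\le\frac{\alpha-1}2\int S^2M^{p-2}\le\Psi_m(x^*)\le\frac1\alpha\|M\|_p^{p-\alpha}-\Big(\frac1\alpha-\frac1p\Big)\|M\|_p^p.$$

Thus $\|M\|_p\lesssim1$ and $\int S^2M^{p-2}\lesssim1$. Since $\|S\|_p^2\le\|M\|_p^{2-p}\int S^2M^{p-2}$, the claim holds.

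In the next two claims, $b$ is a large integer and $T=b^\ell$.

**Claim 4:** *Let $y_1,\dots,y_m\ge0$, with $m\le T$, be divided into consecutive groups of $b$, and let $Y$ be the largest group sum. There are numbers $w_i\ge0$, each a Borel function of $y_1,\dots,y_{i-1}$, such that*

$$\sum_iw_i\lesssim b\,(\log T)\,Y^{\sigma-1},\qquad Y^\sigma\lesssim\sum_iw_iy_i+\big(\log T\cdot\max_iy_i\big)^\sigma.$$

Put $\kappa=2\log_2T$, so that $\kappa\ge\max\{4,\sigma\}$. Let $Z_i$ be the $\ell^\kappa$ norm of the vector of group sums of $(y_1,\dots,y_i,0,\dots,0)$. Then $Y\le Z_m\le2Y$. Let $z_i$ be the sum of the terms preceding $y_i$ in its group, and define

$$w_i=Z_{i-1}^{\sigma-1}\,(z_i/Z_{i-1})^{\kappa-1},$$

with $w_i=0$ if $Z_{i-1}=0$.

Consider a group with sum $z>0$, over which $Z_i$ grows from $Z_-$ to $Z_+$. Then $z^\kappa=Z_+^\kappa-Z_-^\kappa$ and $z_i/Z_{i-1}\le z/Z_+$. Since $t^{\kappa-1}\le2t^\kappa+2T^{-2}$ on $[0,1]$, each index in the group satisfies

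$$w_i\le2Z_+^{\sigma-1-\kappa}(Z_+^\kappa-Z_-^\kappa)+\frac{2Z_m^{\sigma-1}}{T^2}\le\frac{2\kappa}{\sigma-1}(Z_+^{\sigma-1}-Z_-^{\sigma-1})+\frac{2Z_m^{\sigma-1}}{T^2}.$$

Summing gives the first inequality.

For the second, put $y^*=\max_iy_i$. We may assume that $Z_m\ge\kappa y^*>0$. Let $i_0$ be the first index with $Z_{i_0}\ge\kappa y^*$, so that $Z_{i_0}\le(\kappa+1)y^*$. For $i>i_0$ we have $y_i\le Z_{i-1}/\kappa$ and, by concavity of $t^{\sigma/\kappa}$,

$$Z_i^\sigma-Z_{i-1}^\sigma\le\sigma Z_{i-1}^{\sigma-\kappa}(z_i+y_i)^{\kappa-1}y_i.$$

If $z_i\ge Z_{i-1}/4$, the right hand side is at most $\sigma e^4w_iy_i$. Otherwise $z_i+y_i\le Z_{i-1}/2$, and it is at most $2\sigma T^{-2}Z_m^\sigma$. The terms of the latter kind add up to at most $Z_m^\sigma/2$. This proves the claim.

**Claim 5:** *Let $a_1,\dots,a_T\in L^s$ satisfy $\|a_k\|_s\le(\log T)^\ell$. Looking only at $a_1,\dots,a_k$, one can decide whether to mark the index $k$ and, if it is marked, choose $g_k\in L^p$ with $\langle a_k,g_k\rangle\ge1/2$, in such a way that*

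$$\sum_{k\ \mathrm{marked}}\langle\xi,g_k\rangle^2\lesssim T^{1+2/\ell}\|\xi\|_s^2\quad\text{for all }\xi\in L^s.\tag{9}$$

*Moreover, if fewer than $T/\log_2T$ indices are marked, there are $\lambda_k>0$ and $c_k\in\lambda_ka_k+\operatorname{span}\{a_j:j<k\}$ with*

$$\sum_k\lambda_k\ge3^{-\ell-1}T,\qquad\Big\|\Big(\sum_kc_k^2\Big)^{1/2}\Big\|_s\lesssim(\log T)^{\ell/2}.\tag{10}$$

By a *cell* we mean a pair $(I,W)$, where $I$ is an interval of indices and $0\le W\in L^{\sigma'}$. For a cell and a sequence $c$ in $L^s$, write

$$\Gamma(c)=\Big(T\int c_jc_kW\Big)_{j,k\in I}.$$

The *blocks of level* $l$ are the consecutive intervals of length $b^l$ in $\{1,\dots,T\}$. We construct a family of cells, together with sequences $c^0,\dots,c^\ell$, and we put

$$Y_l=\max_{I\text{ of level }l}\ \sum_{k\in I}(c_k^l)^2.$$

First define, successively in $k$,

$$c_k^0=t_ka_k,\qquad m_k=\max_{j\le k}(c_j^0)^2,\qquad W_k=m_k^{\sigma-1}-m_{k-1}^{\sigma-1},$$

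where $m_0=0$ and $t_k\in(0,1]$ solves $t_k^2(1+T\int a_k^2W_k)=1$. A solution exists by continuity. Include the pairs $(\{k\},W_k)$ among the cells. We have $\int(c_k^0)^2W_k\le1/T$ and $m_k^\sigma-m_{k-1}^\sigma\le\sigma'm_kW_k=\sigma'(c_k^0)^2W_k$. Hence

$$\int Y_0^\sigma\le\sigma',\qquad\sum_kW_k=Y_0^{\sigma-1}.$$

Given $c^l$ with $l<\ell$, run through the blocks $I$ of level $l$ in order. Let $W_I$ be the weight which Claim 4, applied pointwise, assigns on the basis of the functions $y_J=\sum_{k\in J}(c_k^{l+1})^2$ of the earlier blocks $J$ of level $l$. Include $(I,W_I)$ among the cells. For this cell, take the Cholesky factorization $\mathrm{Id}+\Gamma(c^l)=UU^\top$, with $U$ lower triangular, and put

$$(c_k^{l+1})_{k\in I}=U^{-1}(c_k^l)_{k\in I}.$$

The matrix $U^{-1}$ is a Euclidean contraction, so $y_I\le Y_l$. Also, $\Gamma(c^{l+1})=\mathrm{Id}-U^{-1}U^{-\top}$, so $\int W_Iy_I\le|I|/T$. The largest group sum of the $y_I$ is $Y_{l+1}$. Therefore Claim 4 yields

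$$\|Y_{l+1}\|_\sigma\lesssim1+\log T\,\|Y_l\|_\sigma,\qquad\sum_IW_I\lesssim b\,(\log T)\,Y_{l+1}^{\sigma-1}.$$

It follows that

$$\|Y_l\|_\sigma\lesssim(\log T)^l,\qquad\Big\|\sum_{\text{cells}}W\Big\|_{\sigma'}\lesssim T^{1/\ell}(\log T)^{\ell\sigma}.\tag{11}$$

Each index $k$ belongs to $\ell+1$ cells, whose weights depend only on $a_1,\dots,a_k$.

We now describe the marking. Fix a cell $(I,W)$ and denote the inner product of $L^2(W)$ by $(\cdot,\cdot)$. On this space put

$$Q_k=\mathrm{Id}+T\sum_{j\in I,\,j\le k}a_j\otimes a_j,$$

and for $k\in I$ define

$$\pi_k=1+T(a_k,Q_{k-1}^{-1}a_k),\qquad\zeta_k=TQ_k^{-1}a_k.$$

The rank one update formulas give

$$(a_k,\zeta_k)=1-\frac1{\pi_k},\qquad Q_{k-1}^{-1}-Q_k^{-1}=\frac{\pi_k}T\,\zeta_k\otimes\zeta_k,\qquad\prod_{k\in I}\pi_k=\det(\mathrm{Id}+\Gamma(a)).$$

In particular, $\sum_{k\in I}(\xi,\zeta_k)^2\le T\int\xi^2W$. Mark $k$ if $\pi_k\ge2$ in one of its cells, and put $g_k=W\zeta_k\in L^p$ for the first such cell. Then $\langle a_k,g_k\rangle\ge1/2$. Summing over the cells and using Hölder's inequality and (11), we obtain (9).

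Finally, put $c_k=c_k^\ell$. The second inequality in (10) is contained in (11). All the transformations used are lower triangular with positive diagonal, so $c_k$ has the required form. On a block of level $l$ we have $c^l=Ea$ for a contraction $E$. Hence, in the corresponding cell,

$$(\det U)^2=\det(\mathrm{Id}+E\,\Gamma(a)E^\top)\le\det(\mathrm{Id}+\Gamma(a)).$$

In the cells $(\{k\},W_k)$ we have $t_k^{-2}=\pi_k$. Thus $\prod_k\lambda_k^{-2}$ is at most the product of all the numbers $\pi_k$ in all the cells. These numbers are less than $2$ at unmarked indices. They are always at most $T^2$, by (11) and the bound on $\|a_k\|_s$, because $T$ is large. If fewer than $T/\log_2T$ indices are marked, we get $\prod_k\lambda_k^{-2}\le8^{(\ell+1)T}$. The inequality of the arithmetic and geometric means completes the proof of (10) and of the claim.

We can now define the rule. For large $n$, take the least $\ell$-th power $T>1$ with $T/\log_2T\ge n$. Then $T\lesssim n\log n$. Put $\theta=(\log T)^\ell/T$, and propose the points given by Claim 3.

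If $\|a\|_s\ge T\eta$, accept with a vector $e$ of norm at most $1/T$. Call the remaining rounds *regular*. In the $k$-th regular round, supply $a_k=\theta a/\eta$ to the procedure of Claim 5, and accept with $e=2\theta g_k$ if $k$ is marked. By (9), completing the sequence $(a_k)$ with zeros if necessary, inequality (2) holds with

$$\beta^2\lesssim nT^{-2}+\theta^2T^{1+2/\ell}\lesssim n^{-1+4/\ell}.$$

Suppose, by contradiction, that there are fewer than $n$ acceptances in $T+n$ rounds. Then at least $T$ rounds are regular, and (10) holds for the first $T$ of them. Let $d_k$ be the proposal of the $k$-th regular round minus the proposal of the round immediately following it. The nesting of the sets gives $\langle a_k,d_k\rangle=\theta$ and $\langle a_j,d_k\rangle=0$ for $j<k$. By (10) and Claim 3,

$$3^{-\ell-1}(\log T)^\ell\le\sum_k\langle c_k,d_k\rangle\le\Big\|\Big(\sum_kc_k^2\Big)^{1/2}\Big\|_s\Big\|\Big(\sum_kd_k^2\Big)^{1/2}\Big\|_p\lesssim(\log T)^{\ell/2}.$$

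This is impossible for large $T$. ∎

## 4 Applications

We return to the question of Section 1. For the lower bound we make the usual assumption that the queries and the output are measurable functions of the earlier answers and of the random choices. Lower bounds for deterministic solution of linear operator equations go back to [15]. The use of the unexplored corner of a Gaussian matrix against randomized methods is taken from [3].

**Theorem 3.** *Let $\varepsilon>0$. For each $N\ge1$ there is a randomized method which, on every admissible equation, makes at most $N$ queries and returns a point $\hat x$ satisfying the following bounds, with $c$ independent of $N$ and of the equation:*

*(i) $\mathbb ER(\hat x)\le cN^{-1/2+\varepsilon}$, for any Banach space $X$;*

*(ii) $\mathbb ER(\hat x)\le cN^{-1/2+\varepsilon}\tau(N)$, if $X$ is uniformly convex and smooth; in particular, $\mathbb ER(\hat x)\le cN^{-1/2-1/q+\varepsilon}$ if, in addition, $\delta_X$ has power type $q$ and $r=q$;*

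*(iii) $\mathbb ER(\hat x)\le cN^{-3/2+\varepsilon}$, if $X$ is a Hilbert space or $X=L^p$ with $1<p<2$.*

*Conversely, there is an absolute constant $c_1>0$ with the following property. If $X$ is infinite dimensional, then for every measurable randomized method making at most $N$ queries there is an admissible equation on which $\mathbb ER(\hat x)\ge c_1N^{-3/2}$.*

**Proof.** Fix $\ell\ge2$ and let $n$ be the largest $\ell$-th power not exceeding $N^{1-1/\ell}$. Apply Theorem 1 with the appropriate rule of Theorem 2. The number of queries is $O(n^{1+1/\ell}\log^2n)=o(N)$. The quotient $\beta/n$ is, respectively,

$$2n^{-1/2},\qquad n^{-1/2}\tau(n)\le Nn^{-3/2}\tau(N),\qquad O(n^{-3/2+2/\ell}),$$

where we used (8). Choosing $\ell$ large in terms of $\varepsilon$ proves (i)–(iii) for large $N$. For the remaining values of $N$, return $0$ and use $R(0)\le1$.

For the converse, put $m=N+1$ and $d=2m+4$, and let $|\cdot|$ be the Euclidean norm on $\mathbb R^d$. Since $X^*$ is infinite dimensional, Dvoretzky's theorem [11] provides $\xi_1,\dots,\xi_d\in X^*$ with

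$$|y|\le\Big\|\sum_iy_i\xi_i\Big\|\le2|y|\quad\text{for all }y\in\mathbb R^d.$$

Put $Qx=(\langle\xi_i,x\rangle)_i$. By separation, the image under $Q$ of the unit ball of $X$ contains the open Euclidean unit ball.

Let $B$ be a $d\times d$ matrix with independent standard Gaussian entries, and let $u_0$ be the first coordinate vector. Take $\Omega=\mathbb R^d$ with the standard Gaussian measure, and

$$K(\omega)=\frac{Q^*B^\top\omega}{8d},\qquad h(\omega)=\frac{\langle\omega,u_0\rangle}{80d}.$$

With $z=10Qx$, we have

$$R(x)=\frac{\sqrt{2/\pi}}{80d}\,|Bz-u_0|,\tag{12}$$

and the answer to a query at $x$ is determined by $Bz$ and $B^\top(Bz-u_0)$.

The equation is admissible if the Hilbert–Schmidt norm of $B$ is at most $4d$ and $|B^{-1}u_0|<10$. The first condition fails with probability at most $1/16$. The number $1/|B^{-1}u_0|$ is the distance from the first row of $B$ to the span of the others, so it is distributed as the absolute value of a standard Gaussian. Hence the second condition fails with probability at most $0.08$.

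Fix the random choices of the method, and regard its output as the $m$-th query. Let $z_1,\dots,z_m$ be the corresponding vectors. Choose orthonormal $v_1,\dots,v_m$ successively so that $z_k\in V_k:=\operatorname{span}\{v_1,\dots,v_k\}$. Put $V_0=\{0\}$ and $U_k=\mathbb Ru_0+BV_k$. Let $\mathcal G_k$ record $B$ on $V_k$ and $B^\top$ on $U_k$. It determines the first $k$ answers, so $v_{k+1}$ can be chosen $\mathcal G_k$-measurable.

By induction and Gaussian rotation invariance, $\dim U_k=k+1$ almost surely and, given $\mathcal G_k$, the compression of $B$ from $V_k^\perp$ to $U_k^\perp$ is a standard Gaussian matrix. Indeed, the next step reveals its column $tw$ at $v_{k+1}$, where $t>0$ and $|w|=1$, and then its row at $w$. Thus

$$U_{k+1}=U_k\oplus\mathbb Rw,\qquad B^\top w=tv_{k+1}+g.$$

Given $\mathcal G_k$, the variable $t^2$ is chi-square with $d-k-1$ degrees of freedom, and $g$ is a standard Gaussian vector in $V_{k+1}^\perp$, independent of $t$ and $w$.

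Starting from $u_0$, define

$$y_k=B^\top u_k,\qquad\alpha=\langle y_k,v_{k+1}\rangle,\qquad u_{k+1}=u_k-\frac\alpha t\,w.$$

Then $y_{k+1}=y_k-\alpha v_{k+1}-(\alpha/t)g$. Inductively, $u_k\in U_k$, $\langle u_k,u_0\rangle=1$ and $y_k\perp V_k$. For $k<m$ we have $\mathbb E[t^{-2}\mid\mathcal G_k]=1/(d-k-3)\le2/d$, and therefore

$$\mathbb E[|y_{k+1}|^2\mid\mathcal G_k]=|y_k|^2+\frac{2\alpha^2}{d-k-3}\le\Big(1+\frac4d\Big)|y_k|^2,$$

$$\mathbb E[|u_{k+1}|^2\mid\mathcal G_k]\le|u_k|^2+\frac2d|y_k|^2.$$

Since $\mathbb E|y_0|^2=d$, we get $\mathbb E|y_k|^2\le e^2d$ and $\mathbb E|u_m|^2\le1+2e^2m\le16m$. Thus $|u_m|\le8\sqrt m$ with probability at least $3/4$. On the other hand,

$$1=\langle u_m,u_0-Bz_m\rangle\le|u_m|\,|Bz_m-u_0|.$$

Consequently, with probability greater than $1/2$, the equation is admissible and $|Bz_m-u_0|\ge1/(8\sqrt m)$. By (12) and Fubini's theorem, some admissible choice of $B$ gives $\mathbb ER(\hat x)\ge c_1N^{-3/2}$. ∎

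**Remarks.** (i) In a Hilbert space, start from $x^0=0$ and let $x^{k+1}$ be the point of least norm satisfying $\langle A(x^j),z\rangle=C(x^j)$ for all $j\le k$. The increments are orthogonal, and $R(x^k)\le\int|\langle K,x^k-x^{k+1}\rangle|\,d\mu$. Hence $\sum_kR(x^k)\le1$ for admissible equations. This gives the rate $N^{-1}$ at the best iterate. The further factor in Theorem 3(iii) comes from the cancellation produced by Theorem 1.

(ii) The rule of Theorem 2(ii) can also control the error in $X$. If $x^\dagger$ is the solution of least norm, then $\|\hat x\|\le\|x^\dagger\|$. Thus, whenever $f'(x^\dagger)=\int wK\,d\mu$ with $w\in L^\infty(\mu)$, we have $D_f(\hat x,x^\dagger)\le\|w\|_\infty R(\hat x)$.

(iii) The methods use exact answers, store many hyperplanes, and may query points far from the unit ball. We make no claim about their arithmetic cost. We do not know whether the factor $N^\varepsilon$ or the randomization can be removed. For infinite dimensional $L^p$ with $2<p<\infty$, Theorem 3 only places the best exponent between $1/2+1/p$ and $3/2$.

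**An example.** The rate $N^{-1/2}$ of the algorithm in [5] cannot be improved even in the Euclidean plane, with $r=2$. Let $\Omega$ consist of two points of equal mass, at which $K$ takes the values $(1,0)$ and $(0,\delta)$, where $\delta=1/(2\sqrt N)$. Choose $h$ so that $x^*=-(\delta,1)/2$ is the solution. This equation is admissible. Starting from $x^0=0$, the projections onto the half spaces $H(x^k)$ give

$$x^k-x^*=\frac{\lambda^k}2\big((-1)^k\delta,\,1\big),\qquad\lambda=\frac{1-\delta^2}{1+\delta^2}.$$

Since $\lambda^N\ge1/2$, every convex combination $x$ of $x^0,\dots,x^N$ has $R(x)\ge1/(16\sqrt N)$.
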